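# STRONG UNIFORM CONSISTENCY RATES FOR REPEATED KERNEL MEDIAN SMOOTHING

Claude

*Autonomous unpublished manuscript*

A kernel median smoother is applied indefinitely to its own output, in random design regression on an interval. We study the almost sure uniform error for symmetric unimodal step-function kernels. The design density is positive and continuously differentiable, the regression curve is continuously differentiable and constant on no interval, and mild conditions are placed on the errors and the bandwidth. For every nonuniform design, the best attainable rate is exactly $n^{-1/3}(\log n)^{5/9}$. At the usual bandwidth $c_0(\log n/n)^{1/3}$, the exponent of $n$ in the error then depends on $c_0$, and consistency fails beyond an explicit value of $c_0$. For the uniform kernel and regularly decreasing bandwidths of smaller order than $n^{-1/3}(\log n)^{-1/9}$, the second pass multiplies the error asymptotically by $\sqrt3/2$, and no later pass changes it to first order.

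*AMS 2020 subject classifications.* Primary 62G08; secondary 60F15, 62G20.

*Key words and phrases.* Strong uniform consistency, median smoother, resmoothing, step-function kernel, random design.

## 1. Introduction, formulation and examples.

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\dots$ of a pair $(X,Y)$ with density $f(x,y)$ on $[0,1]\times\mathbb R$. Write $f_0$ for the density of $X$, $F(\cdot|x)$ for the conditional df of $Y$ and $r(x)$ for its median. Given a kernel $K\ge0$ and a bandwidth $h=h_n$, put $K_x(y)=K((y-x)/h)$ and

$$\operatorname{med}_x(y_1,\dots,y_n)=\inf\Big\{t:\sum_{i=1}^nK_x(X_i)I\{y_i\le t\}\ge\tfrac12\sum_{i=1}^nK_x(X_i)\Big\}.$$

The *median smoother* $r_n^{(1)}(x)=\operatorname{med}_x(Y_1,\dots,Y_n)$ is the median of the conditional df estimator of Härdle, Janssen and Serfling (1988), and a limiting case of both their L-smoothers and their M-smoothers. Their theory, built on step-function kernels, leads under Lipschitz conditions to the almost sure (a.s.) uniform rate

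$$\Big(\frac{\log n}{nh_n}\Big)^{1/2}+h_n. \tag{1.1}$$

With $h_n\sim c_0(\log n/n)^{1/3}$ this is the optimal rate $(\log n/n)^{1/3}$ of Stone (1982), whatever the value of $c_0>0$.

Tukey (1977) recommended running a median smoother over its own output until nothing changes. For the present estimator this means forming

$$r_n^{(k+1)}(x)=\operatorname{med}_x\big(r_n^{(k)}(X_1),\dots,r_n^{(k)}(X_n)\big),\qquad k\ge1. \tag{1.2}$$

Repeated local means flatten to a constant, but repeated medians need not. After finitely many passes the sequence (1.2) is either stationary or alternates between two curves, which we call *terminal*. We ask whether the rate (1.1) survives the repetition. Put

$$e_{nk}=\sup_{0\le x\le1}|r_n^{(k)}(x)-r(x)|,\qquad e_n^*=\liminf_{k\to\infty}e_{nk},\qquad \bar e_n=\sup_{k\ge1}e_{nk}.$$

Thus $e_n^*$ is the error of the better terminal curve and $\bar e_n$ is that of the worst pass. Under assumptions (A.1)–(A.4) and (B.1) of Section 2, if $f_0$ is not constant and $nh_n^3=O(1)$, we prove

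$$e_n^*\asymp\bar e_n\asymp\Big(\frac{\log n}{nh_n}\Big)^{1/2}+nh_n^4\log n\quad\text{a.s.} \tag{1.3}$$

When $nh_n^3\to\infty$, the error is $h_n\log n\,\exp\{(\Gamma+o(1))nh_n^3\}$ until this reaches order 1, where

$$\Gamma=\frac{\big(\int|u|K(u)\,du\big)^2}{2\int K^2(u)\,du}\ \max_{0\le x\le1}\frac{f_0'(x)^2}{f_0(x)}. \tag{1.4}$$

The following examples, under the same assumptions, describe the consequences.

EXAMPLE 1. *The best bandwidth.* No bandwidth sequence satisfying (A.4) gives the terminal curves Stone's rate. For a nonuniform design the best rate is $n^{-1/3}(\log n)^{5/9}$. For the uniform design it is $n^{-1/3}(\log n)^{1/2}$. These are lower bounds at each fixed distribution, even one with a linear regression curve.

EXAMPLE 2. *The usual bandwidth.* For $h_n\sim c_0(\log n/n)^{1/3}$, the terminal error is $n^{-1/3+\Gamma c_0^3+o(1)}$ if $\Gamma c_0^3\le1/3$. It stays away from 0 if $\Gamma c_0^3>1/3$. A constant that is immaterial for the one-pass rate thus decides consistency.

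EXAMPLE 3. *The curve estimated instead.* When consistency fails, the value of $r$ is read at a point further up the design density. Take $r(x)=x$, $f_0(x)=\frac12+x$, the uniform kernel and $h_n=(\log n/n)^{1/3}$. At every $x\in(0,1)$ other than $1/4$, the terminal curves converge in probability to $\max\{x,1/4\}$.

EXAMPLE 4. *The gain from a second pass.* Take the uniform kernel, with $h_n$ nonincreasing, $nh_n$ nondecreasing and $h_n=o(n^{-1/3}(\log n)^{-1/9})$. Then $e_{nk}/e_{n1}\to\sqrt3/2$ a.s., uniformly in $k\ge2$.

For one-pass kernel estimators, rates such as (1.1) have been refined to exact constants, made uniform in the bandwidth and turned into confidence bands; see Stute (1982), Einmahl and Mason (2000, 2005) and, for quantiles, Härdle and Song (2010). The fixed points of median filters on equally spaced data were studied by Gallagher and Wise (1981). The closest statistical work is that of Arias-Castro and Donoho (2009). They obtain mean squared error rates on a grid for one pass and for a two-pass, two-scale scheme, and they leave indefinite iteration aside. Laux and Ullrich (2024) iterate medians on uniformly sampled points in dimension at least 2, starting from a noiseless continuous function, and obtain mean curvature flow over bounded time intervals. That local means and medians of the $X_i$ move toward higher density is the basis of mean shift and median shift [Fukunaga and Hostetler (1975); Shapira, Avidan and Shamir (2009)]. We know of no earlier determination of the error of (1.2) for an unrestricted number of passes.

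The method separates the design from the responses. If the kernel weight at each end of a long enough interval leans inward, the iterates on that interval never leave the range they had after the first pass. If the weight leans the same way throughout an interval, values are carried from one end to the other. The error is therefore governed by the longest stretch on which sampling noise fails to reverse the slope of $f_0$. Section 2 makes this reduction and derives the main theorems from two lemmas, which are proved in Sections 4 and 5. Section 3 treats particular bandwidths.

## 2. General results on the repeated smoother.

We use the following conditions.

ASSUMPTIONS.

(A.1) $f_0$ is positive and continuously differentiable on $[0,1]$.

(A.2) $r$ is continuously differentiable on $[0,1]$, and $F(r(x)|x)=1/2$. The function $f$ on $[0,1]\times\mathbb R$ is continuous and positive at every point $(x,r(x))$.

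(A.3) $K(u)=\sum_{j=1}^{j_0}a_jI\{|u|\le b_j\}$, with $a_j>0$ and $0<b_1<\dots<b_{j_0}=1$, scaled so that $\int K^2=1$.

(A.4) The constants $h_n$ satisfy $nh_n/\log n\to\infty$ and $h_n=O(n^{-\delta})$ for some $\delta>0$.

(B.1) $r$ is constant on no interval.

(B.2) $h_n$ is nonincreasing and $nh_n$ is nondecreasing.

The scaling of $K$ does not affect the estimator. The *uniform kernel* is the case $j_0=1$. Throughout,

$$L=\log n,\qquad s=nh^3,\qquad M=\max|r'|,\qquad \mu=\int|u|K(u)\,du=\sum_ja_jb_j^2,$$

and $g=\mu f_0'/f_0^{1/2}$, so that $\Gamma=\frac12\max g^2$. We also put

$$\sigma(x)=\frac{f_0(x)^{1/2}}{2f(x,r(x))\int K},\qquad \sigma=\max_x\sigma(x),\qquad \rho_n=\sigma\Big(\frac{2\log(1/h)}{nh}\Big)^{1/2}.$$

By (A.4), $\log(1/h)\asymp L$ and $\rho_n\asymp h(L/s)^{1/2}$. The word *eventually* means a.s. for all large $n$. The letters $c$ and $C$ denote positive nonrandom constants, which may change from line to line.

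THEOREM 2.1. *Assume* (A.1)–(A.4) *and* (B.1).

(i) *If $\Gamma>0$ and $s=O(1)$, then a.s.*

$$e_n^*\asymp\bar e_n\asymp\rho_n+shL.$$

(ii) *If $\Gamma>0$ and $s\ge1$, then eventually $e_n^*\ge chL$. If moreover $s\to\infty$, then for each $\varepsilon\in(0,1)$ there is a $c>0$ such that eventually*

$$c\min\{1,\ hLe^{(1-\varepsilon)\Gamma s}\}\le e_n^*\le\bar e_n\le hLe^{(1+\varepsilon)\Gamma s}.$$

(iii) *If $\Gamma=0$, then a.s.*

$$e_n^*\asymp\bar e_n\asymp\rho_n+hL^{1/2}.$$

REMARKS 2.1. (i) No moment of $Y$ is required, and (B.1) enters only the lower bounds.

(ii) Except where (B.2) is used, all a.s. statements come from probability bounds for individual $n$ and the Borel–Cantelli lemma. They therefore hold along any subsequence on which their hypotheses hold. We use this to split the indices $n$ into finitely many cases.

We need two elementary facts. The first is immediate from the definition of the median.

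(M) If $V$ is an interval and the indices with $y_i\in V$ carry more than half of the weight at $x$, then $\operatorname{med}_x(y_1,\dots,y_n)\in V$.

The second concerns $N(A)=\#\{i\le n:X_i\in A\}$. For each fixed $C$, a.s.,

$$N(A)=nf_0(x)\,|A\cap[0,1]|+o(nh), \tag{2.1}$$

uniformly over $x\in[0,1]$ and intervals $A\subset[x-Ch,x+Ch]$. To see this, divide the line into cells of length $\varepsilon h$. By Bernstein's inequality, a cell count differs from its mean by more than $\varepsilon^2nh$ with probability at most $2e^{-cnh}$, where $c$ depends on $\varepsilon$. By (A.4), these bounds are summable over $n$ and the cells meeting $[0,1]$. Approximate $A$ by unions of cells and let $\varepsilon\to0$. In particular, the estimators are eventually well defined.

Let $w_x(A)=\sum_{i\le n}K_x(X_i)I\{X_i\in A\}$ and $w_x=w_x(\mathbb R)$. We use the following terms.

- A point $x\in[0,1]$ is *rising* if $w_x((x,\infty))>w_x/2$, and *falling* if $w_x((-\infty,x))>w_x/2$.
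- A *run* is a closed interval whose points are all rising or all falling.
- A *trap* is an interval $[u,v]\subset[0,1]$ such that $w_x([u,v])>w_x/2$ for all $x\in[u,v]$.
- $\Lambda_n$ is the supremum of the lengths of the subintervals of $[0,1]$ that contain no rising point, or contain no falling point.

Eventually 0 is rising and 1 is falling. By (M), if some $r_n^{(k)}$ maps a trap into an interval $V$, then so do all later iterates. Traps are a form of the cohesive sets of Morris (2000).

LEMMA 2.1. *Under* (A.1)–(A.4), *the following statements eventually hold.*

(i) *$e_{n,k+1}\le e_{nk}+Mh$ for all $k$, and $r_n^{(k+2)}=r_n^{(k)}$ for all large $k$. Hence $e_{nk}\le e_n^*+Mh$ for all large $k$.*

(ii) *If $u$ is rising, $v$ is falling and $v-u\ge2h$, then $[u,v]$ is a trap. For the uniform kernel, $2h$ may be replaced by $dh$ for any fixed $d>1$.*

(iii) *For every $k\ge1$, $\ \sup_{l\ge k}e_{nl}\le e_{nk}+M(\Lambda_n+3h)$.*

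(iv) *Let all points of $[u,v]$ be rising and let $V$ be an interval. If $r_n^{(k)}$ maps $[v,v+h]\cap[0,1]$ into $V$ for all large $k$, then $r_n^{(k)}(u)\in V$ for all large $k$. The mirror statement holds for falling points.*

(v) *Every run $[u,v]$ satisfies $|r(v)-r(u)|\le2e_n^*+3Mh$.*

PROOF. (i) The first assertion follows from (M). For fixed $t$, the indicators $\iota_i=I\{r_n^{(k)}(X_i)\le t\}$ are updated simultaneously by the rule

$$\iota_i\mapsto I\Big\{\sum_lK_{X_i}(X_l)\iota_l\ge w_{X_i}/2\Big\}.$$

Goles and Olivos (1980) proved that every orbit of such a threshold map with a symmetric weight matrix ends in a cycle of length 1 or 2. Only the levels $t=Y_1,\dots,Y_n$ matter, and the values at the design points determine the next curve. The second assertion follows.

(ii) Let $x\in[u,v]$. If $[x-h,x+h]\subset[u,v]$, there is nothing to prove. Suppose $x-h<u$ and $x+h\le v$. Write $A_j(x)=[x-b_jh,x+b_jh]$ and

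$$D_j(x)=N\big(A_j(x)\cap[u,\infty)\big)-N\big(A_j(x)\cap(-\infty,u)\big).$$

Then $2w_x([u,v])-w_x=\sum_ja_jD_j(x)$. Since $u$ is rising, $\sum_ja_jD_j(u)>0$, so it suffices to show that $D_j(x)\ge D_j(u)$. If $x-b_jh\le u$, moving from $u$ to $x$ can only increase the first count and decrease the second. If $x-b_jh>u$, then (2.1) gives

$$D_j(x)\sim2b_jnhf_0(x),\qquad D_j(u)\le(1+o(1))b_jnhf_0(x).$$

The case $x-h\ge u$, $x+h>v$ is symmetric. The remaining case, $x-h<u$ and $x+h>v$, requires $v-u<2h$ and so concerns only the uniform kernel. There (2.1) and $d>1$ give $N([u,v])>\frac12N([x-h,x+h])$.

(iii) Choose $[y,y+2h]\subset[0,1]$ containing $x$. The interval $[y-\Lambda_n-h,y]\cap[0,1]$ contains 0 or is longer than $\Lambda_n$, so it contains a rising point $u$. Similarly there is a falling point $v\in[y+2h,y+3h+\Lambda_n]$. On the trap $[u,v]$, the values of $r_n^{(k)}$ lie within $e_{nk}+M(\Lambda_n+3h)$ of $r(x)$. So do those of all later iterates.

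(iv) List $u$ and the design points in $(u,v)$ in decreasing order. At each listed point $x$, more than half of the weight lies on design points in $(x,x+h]$. By the hypothesis and induction along the list, these points have values in $V$ for all large $k$. By (M), so does $x$.

(v) For a rising run, apply (iv) with $V=\{y:|y-r(v)|\le e_n^*+2Mh\}$, as (i) permits. Then use $|r_n^{(k)}(u)-r(u)|\le e_n^*+Mh$. Falling runs are symmetric. □

The next lemma describes the rising and falling points, and is the main step.

LEMMA 2.2. *Assume* (A.1)–(A.4), *and let $J\subset(0,1)$ be a compact interval of positive length.*

(i) *If $\Gamma s=O(1)$, then $\Lambda_n=O(hL^{1/2}+\Gamma shL)+o(\rho_n)$ a.s. If $\Gamma s\to\infty$, then $\Lambda_n\le hLe^{(1+o(1))\Gamma s}$ a.s.*

(ii) *Let $s\ge L^{-1/2}$, $\gamma=\min_J|g|$ and $0<\varepsilon<1$. Eventually $J$ contains a run of length at least*

- (a) *$chL^{1/2}$, if $\Gamma=0$;*
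- (b) *$chL\min\{s,1\}$, if $\gamma>0$;*
- (c) *$c\min\{1,hLe^{(1-\varepsilon)\gamma^2s/2}\}$, if $\gamma>0$ and $s\to\infty$.*

(iii) *Let $s=O(1)$ and $d>0$. Then a.s. at least $h^{-1+o(1)}$ of the multiples $u$ of $(d+3)h$ in $J$ have $u$ rising and $u+dh$ falling.*

(iv) *Let $s/L\to c_*\in(0,\infty]$ and $\theta=(2/(3c_*))^{1/2}$. If $\min_Jg>\theta$, then with probability tending to 1 all points of $J$ are rising. If $\min_Jg>-\theta$, then with probability tending to 1 some point of $J$ is rising. The same holds for falling points, with $-g$ in place of $g$.*

The responses enter through the following lemma. Its statements about $e_{n1}$ are versions of the known one-pass results cited in Section 1.

LEMMA 2.3. *Under* (A.1)–(A.4), *the following statements hold a.s.*

(i) *$e_{n1}=O(\rho_n+h)$.*

(ii) *If $s=O(1)$, then $e_{n1}\ge(1-o(1))\rho_n$ and $\inf_ke_{nk}\ge(\frac12\int K-o(1))\rho_n$. For the uniform kernel, $\frac12\int K$ may be replaced by $\sqrt3/2$.*

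(iii) *If $s=O(1)$, the kernel is uniform and* (B.2) *holds, then $e_{n1}\le(1+o(1))\rho_n$ and $e_{n2}\le(\sqrt3/2+o(1))\rho_n$.*

These two lemmas are proved in Sections 4 and 5.

PROOF OF THEOREM 2.1. By Lemmas 2.1(iii) and 2.3(i), $\bar e_n=O(\rho_n+h+\Lambda_n)$ a.s. All the upper bounds now follow from Lemma 2.2(i) and $\rho_n\asymp h(L/s)^{1/2}$.

For the lower bounds, note that $\{r'\ne0\}$ is open and dense by (B.1). Choose $J$ inside this set. If $\Gamma>0$, arrange also that $\gamma^2/2\ge(1-\varepsilon/2)\Gamma$. By Lemma 2.1(v), a run in $J$ of length $\ell_n$, with $\ell_n/h\to\infty$, forces $e_n^*\ge c\ell_n$. Hence part (ii) follows from cases (b) and (c) of Lemma 2.2(ii), the latter with $\varepsilon/2$ in place of $\varepsilon$.

In part (i), Lemma 2.3(ii) gives $e_n^*\ge c\rho_n$. This suffices for the indices with $s<L^{-1/2}$, where $shL=O(\rho_n)$. For the other indices, case (b) also gives $e_n^*\ge cshL$.

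In part (iii), use Lemma 2.3(ii) where $s\le1$ and case (a) where $s>1$. □

For small bandwidths the constants can be found.

THEOREM 2.2. *Assume* (A.1)–(A.4) *and* (B.2), *with the uniform kernel. Suppose that $s=o(L^{-1/3})$, or that $\Gamma=0$ and $s\to0$. Then*

$$\frac{e_{n1}}{\rho_n}\to1\qquad\text{and}\qquad\sup_{k\ge2}\Big|\frac{e_{nk}}{\rho_n}-\frac{\sqrt3}2\Big|\to0\quad a.s.$$

PROOF. We have $hL^{1/2}/\rho_n\asymp s^{1/2}$ and $shL/\rho_n\asymp s^{3/2}L^{1/2}$. Thus $\Lambda_n+h=o(\rho_n)$ a.s., by Lemma 2.2(i). Lemma 2.1(iii) gives $\sup_{k\ge2}e_{nk}\le e_{n2}+o(\rho_n)$. Now apply Lemma 2.3(ii) and (iii). □

REMARK 2.2. The order of the bandwidth restriction is sharp. Under (B.1), Theorem 2.1 gives $e_n^*/\rho_n\to\infty$ a.s. if $\Gamma>0$ and $sL^{1/3}\to\infty$, or if $\Gamma=0$ and $s\to\infty$.

For large bandwidths we identify the limit of the terminal curves, in probability.

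THEOREM 2.3. *Assume* (A.1)–(A.4) *and $s/L\to c_*\in(0,\infty]$, and put $\theta=(2/(3c_*))^{1/2}$. For $x\in(0,1)$ with $|g(x)|\ne\theta$, define $x^*$ as follows.*

(a) *If $|g(x)|<\theta$, let $x^*=x$.*

(b) *If $g(x)>\theta$, let $x^*=\sup\{y\in[x,1]:g>\theta\text{ on }[x,y]\}$. Assume that $x^*=1$ or that $g<\theta$ at points arbitrarily near $x^*$.*

(c) *If $g(x)<-\theta$, let $x^*=\inf\{y\in[0,x]:g<-\theta\text{ on }[y,x]\}$. Assume that $x^*=0$ or that $g>-\theta$ at points arbitrarily near $x^*$.*

*Then $\limsup_{k\to\infty}|r_n^{(k)}(x)-r(x^*)|\to0$ in probability as $n\to\infty$.*

PROOF. Fix a small $\varepsilon>0$. The assertions below hold with probability tending to 1, by Lemma 2.2(iv).

In case (a), there is a rising point in $[x-\varepsilon,x-\varepsilon/2]$ and a falling point in $[x+\varepsilon/2,x+\varepsilon]$. They bound a trap, so $|r_n^{(k)}(x)-r(x)|\le e_{n1}+M\varepsilon$ for all $k$.

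In case (b), all points of $[x,x^*-\varepsilon]$ are rising, and there is a falling point $v\in[x^*,x^*+\varepsilon]\cap[0,1]$. On the trap $[x^*-\varepsilon,v]$, all iterates lie within $e_{n1}+M\varepsilon$ of $r(x^*)$. By Lemma 2.1(iv), so does $r_n^{(k)}(x)$ for large $k$. Case (c) is symmetric.

Since $e_{n1}\to0$ and $\varepsilon$ is arbitrary, the theorem follows. □

## 3. Rates and limits for selected bandwidths.

Throughout this section, (A.1)–(A.4) and (B.1) are assumed.

### 3.1. *The best bandwidth.*

COROLLARY 3.1. *If $\Gamma>0$, then*

$$\liminf_{n\to\infty}\ n^{1/3}(\log n)^{-5/9}e_n^*>0\quad a.s.$$

*Moreover, $e_n^*=O(n^{-1/3}(\log n)^{5/9})$ a.s. if and only if $h_n\asymp n^{-1/3}(\log n)^{-1/9}$. If $\Gamma=0$, the same statements hold with the rate $n^{-1/3}(\log n)^{1/2}$ and the bandwidth $h_n\asymp n^{-1/3}$.*

PROOF. Let $\Gamma>0$. For the indices with $s>1$, Theorem 2.1(ii) gives $e_n^*\ge cn^{-1/3}L$. For the others, write $s=qL^{-1/3}$. Theorem 2.1(i) then gives

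$$e_n^*\asymp n^{-1/3}\big(s^{-1/6}L^{1/2}+s^{4/3}L\big)=n^{-1/3}L^{5/9}\big(q^{-1/6}+q^{4/3}\big).$$

If $\Gamma=0$, Theorem 2.1(iii) gives $e_n^*\asymp n^{-1/3}L^{1/2}(s^{-1/6}+s^{1/3})$. □

### 3.2. *The usual bandwidth.*

COROLLARY 3.2. *If $h_n\sim c_0(\log n/n)^{1/3}$, then*

$$\frac{\log e_n^*}{\log n}\to\min\Big\{0,\ \Gamma c_0^3-\frac13\Big\}\quad a.s.,$$

*and likewise for $\bar e_n$. If $\Gamma c_0^3>1/3$, then $\liminf_ne_n^*>0$ a.s.*

PROOF. Here $s\sim c_0^3L$. Apply Theorem 2.1(ii) or (iii), together with the bound $\bar e_n=O(1)$ from Lemmas 2.1(iii) and 2.3(i). □

The corollary does not decide consistency when $\Gamma c_0^3=1/3$. Any bounded number of passes keeps the rate (1.1) for every $c_0$, by Lemma 2.1(i).

In Example 3 we have $\mu^2=1/2$ and $c_*=1$. Hence $g(x)^2=1/(1+2x)$ and $\theta^2=2/3$. Thus $g>\theta$ exactly on $[0,1/4)$, and Theorem 2.3 gives the stated limit.

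### 3.3. *Larger bandwidths.*

If $nh_n^3/\log n\to\infty$, as for the common choice $h_n\asymp n^{-1/5}$, then $\theta=0$. Suppose that $f_0'>0$ on $(0,x_0)$ and $f_0'<0$ on $(x_0,1)$. By Theorem 2.3, the terminal curves converge in probability to the single number $r(x_0)$ at every $x\in(0,1)$ other than $x_0$.

### 3.4. *Comparison with windows defined by ranks.*

Suppose instead that each design point is smoothed together with its $q=\lfloor nh\rfloor$ predecessors and $q$ successors, or as many as exist, with equal weights. Then any $q+1$ consecutive design points form a majority in the window of each of them. This is the familiar stability of running medians; see Gallagher and Wise (1981). By (2.1), such a block has length $O(h)$. All further passes together therefore add only $O(h)$ to the maximal first-pass error at the design points. The losses in Corollaries 3.1 and 3.2 arise from combining kernel windows with a random design.

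## 4. Proof of Lemma 2.2.

Let $B$ be a two-sided Brownian motion and put

$$G(t)=\sum_ja_j[B(t+b_j)-2B(t)+B(t-b_j)]=\int K(y-t)\operatorname{sgn}(y-t)\,dB(y).$$

This is a continuous stationary Gaussian process with mean 0 and variance 1. Its restrictions to sets at distance at least 2 are independent.

### 4.1. *Gaussian approximation.*

We claim that there are constants

$$\eta_n=o\big((\Gamma s)^{1/2}\big)+O\big(L(nh)^{-1/2}\big),$$

with the first term absent if $\Gamma=0$, for which the following holds. For each $n$, the design can be coupled with $B$ so that, outside an event of probability $O(n^{-2})$, for all $x\in[h,1-h]$,

$$\begin{aligned}G(x/h)+s^{1/2}g(x)>\eta_n&\ \Rightarrow\ x\text{ is rising},\\ G(x/h)+s^{1/2}g(x)<-\eta_n&\ \Rightarrow\ x\text{ is falling}.\end{aligned} \tag{4.1}$$

No joint construction for different $n$ is needed, since (4.1) is used only to bound probabilities.

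For a function $H$, write $\Delta H(x)=\sum_ja_j[H(x+b_jh)-2H(x)+H(x-b_jh)]$, and let $H_n(x)=N([0,x])$. The design points are a.s. distinct. Hence both $2w_x((x,\infty))-w_x$ and $w_x-2w_x((-\infty,x))$ equal $\Delta H_n(x)+O(1)$.

Let $F_0$ be the df of $X$. A Brownian bridge evaluated at $F_0(x)$ can be written as $Z(x)-F_0(x)Z(1)$, where $Z(x)=\int_0^xf_0^{1/2}\,dW$ and $W$ is a Brownian motion. The theorem of Komlós, Major and Tusnády (1975) provides a coupling in which, with probability $1-O(n^{-2})$,

$$\sup_x\big|H_n(x)-nF_0(x)-n^{1/2}[Z(x)-F_0(x)Z(1)]\big|\le CL.$$

With probability $1-O(n^{-2})$ we also have $|Z(1)|\le CL^{1/2}$, and $|W(y)-W(x)|\le C(hL)^{1/2}$ for all $x,y\in[0,1]$ with $|y-x|\le h$. Taylor's formula and integration by parts then give, uniformly on $[h,1-h]$,

$$\Delta F_0(x)=h^2[\mu f_0'(x)+o(1)],\qquad \Delta Z(x)=f_0(x)^{1/2}\Delta W(x)+O\big(h(hL)^{1/2}\big).$$

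Both remainders vanish when $f_0$ is constant. Divide $\Delta H_n(x)$ by $(nhf_0(x))^{1/2}$ and set $B(t)=h^{-1/2}W(ht)$. Since $hL^{1/2}=s^{1/2}(L/(nh))^{1/2}=o(s^{1/2})$, we obtain (4.1).

### 4.2. *Bounds for $G$.*

Let $p(z,T)=P\{G\ge-z\text{ on }[0,T]\}$, and let $\Phi$ be the standard normal df. We need five estimates:

$$p(z,T)\le\exp\{-\tfrac12T\Phi(-z)\}, \tag{4.2}$$

$$p(z,T)\le3\exp\{-cT/(z^2+T^{-1})\},\qquad 0\le z\le z_0,\ T\ge3, \tag{4.3}$$

$$P\{|G|\le z\text{ on }[0,T]\}\ge\exp(-CT/z^2),\qquad z>0,\ T\ge1, \tag{4.4}$$

$$P\{G\ge T^{-1/2}\text{ on }[0,T]\}\ge\exp(-CT^2),\qquad T\ge1, \tag{4.5}$$

$$P\{|G|\le z\text{ on }[0,T]\}\ge\exp\{-Te^{-(1-\varepsilon)z^2/2}\},\qquad z\ge z(\varepsilon),\ T\ge1. \tag{4.6}$$

In (4.3), $z_0$ is arbitrary and $c$ depends on it.

Inequality (4.2) follows from the independence of $G(0),G(2),G(4),\dots$.

For (4.3) we use a stationary antiderivative, a device taken from Feldheim, Feldheim and Nitzan (2021). The process

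$$U(t)=\sum_ja_j\Big[\int_t^{t+b_j}B(y)\,dy-\int_{t-b_j}^tB(y)\,dy\Big]$$

is stationary, centered and Gaussian. Its values at spacing 2 are independent, and $U'=G$. Put $S=T/3$ and $\omega=z+T^{-1/2}$, and suppose that $G\ge-z$ on $[0,T]$.

If $U(2S)>\omega T$, then $U>T^{1/2}$ throughout $[2S,3S]$. This has probability at most $P\{U(0)>T^{1/2}\}^{S/2}\le e^{-cT^2}$. If $U(S)<-\omega T$, then $U<-T^{1/2}$ throughout $[0,S]$, and the same bound applies. In the remaining case,

$$\int_S^{2S}|G(t)+z|\,dt=U(2S)-U(S)+zS\le7\omega S. \tag{4.7}$$

Let $\tau=(e^{16}\omega/a_{j_0})^2$, and suppose first that $\tau\le1$. Condition on the increments of $B$ up to time $t+1-\tau$. These determine $G$ on $(-\infty,t-\tau]$, while $G(t)$ remains normal with variance at least $a_{j_0}^2\tau$. Bounding its density by the maximum shows that the conditional expectation of $\exp(-|G(t)+z|/\omega)$ is at most $e^{-16}$. With $q=\lfloor S/\tau\rfloor\ge S/(2\tau)$, successive conditioning gives, for every $y$,

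$$E\exp\Big\{-\omega^{-1}\sum_{l=0}^{q-1}|G(S+y+l\tau)+z|\Big\}\le e^{-16q}\le e^{-8S/\tau}.$$

Averaging over $y\in[0,\tau]$ and using Jensen's inequality, we get

$$E\exp\Big\{-(\omega\tau)^{-1}\int_S^{2S}|G(t)+z|\,dt\Big\}\le e^{-8S/\tau}.$$

By Markov's inequality, (4.7) has probability at most $e^{-S/\tau}=e^{-cT/\omega^2}$. Since $T^{-1}\le\omega^2\le2(z^2+T^{-1})$, this proves (4.3) when $\tau\le1$. If $\tau>1$, then $\omega$ is bounded away from 0, and (4.3) follows from (4.2).

For (4.4), note that $|G|\le4y\sum_ja_j$ on $[0,T]$ whenever $|B-B(-1)|\le y$ on $[-1,T+1]$. Now use the classical bound $P\{\sup_{[0,t]}|B|\le y\}\ge\exp(-\pi^2t/(8y^2))$.

For (4.5), add $Q(t)=T^{-1/2}(t+1)^2/\mu$ to $B$ on $[-1,T+1]$. This adds $2T^{-1/2}$ to $G$, and $\int_{-1}^{T+1}Q'^2\le CT^2$. By the Cameron–Martin formula and Jensen's inequality, translating a symmetric set by $Q$ multiplies its probability by at least $\exp(-\frac12\int Q'^2)$. Apply this to the set in (4.4) with $z=T^{-1/2}$.

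Finally, the standard tail estimate for bounded Gaussian processes [Ledoux and Talagrand (1991), Section 3.1] gives

$$P\Big\{\sup_{[0,1]}|G|>z\Big\}=e^{-(1+o(1))z^2/2},\qquad z\to\infty. \tag{4.8}$$

Symmetric convex sets are nonnegatively correlated under a centered Gaussian law [Royen (2014)]. Hence the left side of (4.6) is at least $P\{\sup_{[0,1]}|G|\le z\}^{\lceil T\rceil}$, and (4.6) follows from (4.8).

### 4.3. *Proof of part* (i).

Put $z_n=(2\Gamma s)^{1/2}+\eta_n$. A subinterval of $[0,1]$ longer than $(T+3)h$ contains $[lh,(l+T)h]\subset[h,1-h]$ for some integer $l$. If it has no falling point, (4.1) forces $G\ge-z_n$ on $[l,l+T]$. If it has no rising point, the same holds for $-G$. Therefore

$$P\{\Lambda_n>(T+3)h\}\le2h^{-1}p(z_n,T)+O(n^{-2}).$$

It suffices to choose $T$ with $p(z_n,T)=O(n^{-3})$.

If $\Gamma s=O(1)$ and $h\ge n^{-1/2}$, then $z_n^2=O(\Gamma s+L^2n^{-1/2})$ is bounded. By (4.3) we may take $T=C(L^{1/2}+z_n^2L)$, which is $O(L^{1/2}+\Gamma sL)$.

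In the other cases take $T=6L/\Phi(-z_n)$ and use (4.2). If $h<n^{-1/2}$, then $z_n=o(L^{1/2})$ by (A.4). Thus $(T+3)h\le n^{-1/2+o(1)}$, which is $o(\rho_n)$ because $\rho_n\ge cn^{-1/4}$. If $\Gamma s\to\infty$, then $z_n^2\sim2\Gamma s$ and $T=Le^{(1+o(1))\Gamma s}$.

### 4.4. *Proof of part* (ii).

By symmetry we may suppose that $g\ge\gamma$ on $J$. For $T\ge1$, the interval $J$ contains $\nu=\lfloor|J|/(3Th)\rfloor$ closed intervals of length $Th$ at mutual distance at least $2h$. The processes $G(\cdot/h)$ on these intervals provide $\nu$ independent trials. In each case below, a successful trial yields a run by (4.1).

(a) Take $T=cL^{1/2}$, and call a trial successful if $G\ge T^{-1/2}$ throughout. This suffices because $\eta_n=o(T^{-1/2})$. For small $c$, (4.5) gives success probability at least $n^{-\delta/2}$. Since $\nu\ge n^{\delta-o(1)}$, the probability that all trials fail is summable in $n$.

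(b) Take $T=cL\min\{s,1\}$ and require $|G|\le\gamma s^{1/2}/2$. This suffices because $\eta_n=o(s^{1/2})$. For small $c$, (4.4) gives success probability at least $n^{-\delta/2}$, and we conclude as in (a).

(c) Require $|G|\le z$, where $z^2=(1-\varepsilon/4)\gamma^2s$. Put $A_n=e^{\gamma^2s/2}$ and $T_0=LA_n^{1-\varepsilon}$. By (4.6) with $\varepsilon/4$ in place of $\varepsilon$, for $1\le T\le T_0$ the success probability is at least

$$\exp\big(-TA_n^{-(1-\varepsilon/2)}\big)\ge\exp\big(-LA_n^{-\varepsilon/2}\big).$$

If $A_n\le n^{\delta/2}$, take $T=T_0$. There are at least $n^{\delta/2-o(1)}$ trials, each with success probability $n^{-o(1)}$, and we conclude as before.

If $A_n>n^{\delta/2}$, each trial fails with probability at most $Ln^{-\varepsilon\delta/4}$. Fix an integer $\nu_0>8/(\varepsilon\delta)$ and take $T=\min\{T_0,|J|/(3\nu_0h)\}$. Then $\nu\ge\nu_0$, and all trials fail with probability $O(n^{-2})$.

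### 4.5. *Proof of parts* (iii) *and* (iv).

In (iii), a grid point $u$ qualifies if $G(u/h)>z_n$ and $G(u/h+d)<-z_n$. These events are independent for different grid points. The normal vector $(G(0),G(d))$ is nondegenerate and $z_n=o(L^{1/2})$, so each event has probability at least $ce^{-Cz_n^2}=h^{o(1)}$. There are at least $c/h$ grid points. By Chernoff's bound, the probability that fewer than half the expected number of these events occur is summable in $n$.

In (iv), the maxima of $G(x/h)$ and $-G(x/h)$ over $J$ are both asymptotic in probability to $(2\log(1/h))^{1/2}$. The upper bound follows from (4.8), and the lower bound from independence at spacing 2. Since $2\log(1/h)/s\to\theta^2$ and $\eta_n=o(s^{1/2})$, the assertions follow from (4.1). □

## 5. Proof of Lemma 2.3.

Put $\tilde Y_i=Y_i-r(X_i)$ and $\xi_i=\operatorname{sgn}\tilde Y_i$. The $\xi_i$ are independent symmetric signs, independent of the whole design sequence. Probabilities concerning them will be computed conditionally on that sequence. Write

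$$R_n(\phi)=\sum_{i\le n}\phi(X_i)\xi_i,\qquad \beta_n(x)=\big(2nhf_0(x)\log(1/h)\big)^{1/2}.$$

We treat positive deviations. Negative ones are symmetric, since the only property of the median used is (M).

Fix $\lambda>0$ and let $t=\lambda\rho_n$. Then $t\to0$ and $nht/L\to\infty$. The argument for (2.1), together with (A.2), gives a.s.

$$\#\{i\le n:X_i\in A,\ 0<\tilde Y_i\le t\}=ntf(x,r(x))\,|A\cap[0,1]|+o(nht),$$

with the same uniformity. Since $2I\{\tilde Y_i>t\}-1=\xi_i-2I\{0<\tilde Y_i\le t\}$ a.s., it follows that, uniformly in $x$,

$$2\sum_{i\le n}K_x(X_i)I\{\tilde Y_i>t\}-w_x=R_n(K_x)-(\lambda+o(1))\chi_n(x)\frac{\sigma}{\sigma(x)}\beta_n(x). \tag{5.1}$$

Here $\chi_n(x)=\int_0^1K_x\big/\int_{\mathbb R}K_x$ lies in $[\frac12,1]$ and equals 1 on $[h,1-h]$. By (M),

$$r_n^{(1)}(x)\le r(x)+\lambda\rho_n+Mh\quad\text{if (5.1) is negative}, \tag{5.2}$$

$$r_n^{(1)}(x)>r(x)+\lambda\rho_n-Mh\quad\text{if (5.1) is positive}. \tag{5.3}$$

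Note also that $h=o(\rho_n)$ when $s=O(1)$.

### 5.1. *Proof of part* (i).

Intervals pick out at most $n^2$ nonempty sets of design points. By Hoeffding's inequality, outside an event of probability at most $2n^{-2}$, we have $|R_n(I_A)|\le(8N(A)L)^{1/2}$ for all intervals $A$. By (2.1), eventually $|R_n(K_x)|\le C\beta_n(x)$ for all $x$. Apply (5.2) with $\lambda$ large.

### 5.2. *Proof of part* (ii).

Let $d\ge0$, and let $\phi\ge0$ be a step function supported in $[-1,d+1]$ with $\int\phi^2=1$. Put

$$\kappa=\min_{0\le v\le d}\int K(y-v)\phi(y)\,dy.$$

We use three choices.

- (a) $d=0$ and $\phi=K$. Then $\kappa=1$.
- (b) $d=2$ and $\phi=\frac12I_{[-1,3]}$. Then $\kappa=\frac12\int K$.
- (c) For the uniform kernel, $1<d<2$ and $\phi=(4-d)^{-1/2}[K+K(\cdot-d)]$. Then $\kappa=\frac12(4-d)^{1/2}$, because $\int K(y-v)K(y)\,dy=1-|v|/2$ for $|v|\le2$.

Fix $\alpha\in(0,1)$ and a compact interval $J\subset(0,1)$ of positive length on which $\sigma(x)\ge\alpha\sigma$. In case (a), let $\mathcal U_n$ consist of the multiples of $3h$ in $J$. In cases (b) and (c), let it consist of the points supplied by Lemma 2.2(iii); then $[u,u+dh]$ is a trap for each $u\in\mathcal U_n$, by Lemma 2.1(ii). In all cases, $\mathcal U_n$ depends only on the design and has at least $h^{-1+o(1)}$ elements.

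For $u\in\mathcal U_n$, put $\phi_u(y)=\phi((y-u)/h)$ and $\zeta=\alpha\beta_n(u)/(nhf_0(u))$, so that $\zeta\to0$. Change the law of the signs by

$$\frac{dP_u}{dP}=\frac{\exp\{\zeta R_n(\phi_u)\}}{\prod_{i\le n}\cosh(\zeta\phi_u(X_i))}.$$

Under $P_u$ the signs are independent, with means $\tanh(\zeta\phi_u(X_i))$. By (2.1), uniformly in $u$ and in $x\in[u,u+dh]$,

$$E_uR_n(\phi_u)=(\alpha+o(1))\beta_n(u),\qquad E_uR_n(K_x)\ge(\alpha\kappa+o(1))\beta_n(x).$$

These sums involve only the $O(nh)$ signs with $X_i\in[u-h,u+(d+1)h]$. Order those signs by $X_i$. Each sum is then a combination, with bounded coefficients, of boundedly many partial sums. Let $\mathcal E_u$ be the event that all the partial sums lie within $C(nh)^{1/2}$ of their $P_u$-means. By Kolmogorov's inequality, $P_u(\mathcal E_u)\ge1/2$ for large $C$.

Since $(nh)^{1/2}=o(\beta_n(u))$, on $\mathcal E_u$ we have

$$\log\frac{dP_u}{dP}=(2\alpha^2-\alpha^2+o(1))\log(1/h).$$

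Hence $P(\mathcal E_u)\ge h^{\alpha^2+o(1)}$. The events $\mathcal E_u$ depend on disjoint sets of signs. The probability that none occurs is therefore at most $\exp(-h^{\alpha^2-1+o(1)})$, which is summable.

Thus eventually some $u\in\mathcal U_n$ has $R_n(K_x)\ge(\alpha\kappa+o(1))\beta_n(x)$ throughout $[u,u+dh]$. With $\lambda=\alpha^3\kappa$, the quantity (5.1) is positive there. By (5.3),

$$r_n^{(1)}(x)>r(u)+\alpha^3\kappa\rho_n-(d+1)Mh,\qquad x\in[u,u+dh].$$

In cases (b) and (c) this interval is a trap, so the inequality holds for every iterate. Take $x=u$. Letting $\alpha\uparrow1$ and, in case (c), $d\downarrow1$ along sequences proves part (ii).

### 5.3. *Proof of part* (iii).

We first show that a.s., uniformly over $u,v\in[0,1]$ with $|u-v|\le2h$,

$$|R_n(K_u+K_v)|\le\big[(4-|u-v|/h)^{1/2}+o(1)\big]\beta_n(u), \tag{5.4}$$

and that, uniformly over $u$ within $3h$ of $\{0,1\}$,

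$$R_n(K_u)=o(\beta_n(u)). \tag{5.5}$$

Fix $\varepsilon\in(0,1)$ and let $n_j=\lfloor(1+\varepsilon)^j\rfloor$. For $n_{j-1}<n\le n_j$, put $m=n_j$. By (B.2), both $m/n$ and $h/h_m$ lie in $[1,1+\varepsilon]$. Divide the line into cells of length $\varepsilon h_m$. Lévy's inequality [Ledoux and Talagrand (1991), Proposition 2.3] gives, for any family $\mathcal F$ of functions used below,

$$P\Big\{\max_{n\le m}\sup_{\phi\in\mathcal F}|R_n(\phi)|>y\Big\}\le2P\Big\{\sup_{\phi\in\mathcal F}|R_m(\phi)|>y\Big\}. \tag{5.6}$$

First take the indicators of the subintervals of one cell, which contains $q$ of the points $X_1,\dots,X_m$, say. Apply Lévy's inequality again, to the signs ordered by $X_i$, and then Hoeffding's inequality. For $y=4(q\log m)^{1/2}$, the left side of (5.6) is at most $8m^{-2}$. This is summable over $j$ and the $O(m)$ cells meeting $[0,1]$. By (2.1), eventually every subinterval $A$ of a cell satisfies

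$$|R_n(I_A)|\le C(\varepsilon nhL)^{1/2}, \tag{5.7}$$

with $C$ independent of $\varepsilon$.

Next consider $\phi=2^{-1/2}(I_A+I_{A'})$, where $A$ and $A'$ are intervals made of whole cells, and $A\cup A'$ meets $[0,1]$ and has diameter at most $8h_m$. There are $O(1/h_m)$ such functions. By (5.6) and Hoeffding's inequality, outside an event of probability $O(h_m^\varepsilon)$, they all satisfy

$$\max_{n\le m}R_n(\phi)^2\le2(1+\varepsilon)\log(1/h_m)\sum_{i\le m}\phi(X_i)^2. \tag{5.8}$$

Only $O(1)$ of them are supported within $8h_m$ of $\{0,1\}$. For these, $1+\varepsilon$ may be replaced by $\varepsilon$ in (5.8), with an exceptional probability of the same order. By (A.4), $\sum_jh_{n_j}^\varepsilon<\infty$.

Round the windows of $K_u$ and $K_v$ inward to whole cells, and let $\phi\le K_u+K_v$ be the resulting function. The difference is controlled by at most four terms (5.7). Since $\int(K_u+K_v)^2=4h-|u-v|$, relation (2.1) gives

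$$\sum_{i\le m}\phi(X_i)^2\le(1+\varepsilon)nhf_0(u)\big(4-|u-v|/h+o(1)\big).$$

Letting $\varepsilon\to0$ proves (5.4). The boundary version of (5.8), with $u=v$, proves (5.5).

Now call $x$ *high* if $r_n^{(1)}(x)>r(x)+\lambda\rho_n+Mh$. By (5.1), (5.2) and (5.5), eventually no point within $3h$ of $\{0,1\}$ is high. Every high point therefore satisfies $R_n(K_x)\ge(\lambda+o(1))\beta_n(x)$. By (5.4), any high points $u$ and $v$ at distance at most $2h$ satisfy

$$2\lambda\le(4-|u-v|/h)^{1/2}+o(1). \tag{5.9}$$

Taking $u=v$ shows that eventually there are no high points if $\lambda>1$. This proves the bound for $e_{n1}$.

Finally, suppose that $r_n^{(2)}(x)>r(x)+\lambda\rho_n+2Mh$. By (M), at least half of the design points in $[x-h,x+h]$ are high. In particular, this window lies inside $[0,1]$. Let $u$ and $v$ be its leftmost and rightmost high design points. Then $N([u,v])\ge\frac12N([x-h,x+h])$, and (2.1) gives $v-u\ge(1-o(1))h$. By (5.9), $2\lambda\le\sqrt3+o(1)$. So for $\lambda>\sqrt3/2$ there is eventually no such $x$, which proves the bound for $e_{n2}$. □
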